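# The Critical Dimension of a Bootstrap Test for Two Covariance Matrices: Equal versus Unequal Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakraborty, Karmakar and Koul test the equality of two $p\times p$ covariance matrices by a maximum-norm statistic, calibrated by a jackknife multiplier bootstrap. Their theory treats equal and unequal sample sizes alike. We show that the two cases have different critical dimensions. For normal populations with unknown means and a common sample size $n$, the size tends to the nominal level uniformly over all covariance matrices if and only if $\log p=o(n^{1/2})$. If the ratio of the sample sizes has a positive limit other than one, the size is correct for $\log p=o(n^{1/3})$, but the worst-case size tends to one once $\log p\gg(n\log^2n)^{1/3}$. For equal sample sizes, the exponent $1/2$ is also attained by a class of symmetric non-normal populations. The proofs rest on two Gaussian approximations that hold beyond $\log p=n^{1/3}$ with no restriction on the correlations.

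*Keywords:* High-dimensional central limit theorem, Multiplier bootstrap, Wishart matrix.
*2020 MSC:* Primary 62H15, Secondary 60F05.

## 1. Introduction

Maximum-norm tests for the equality of two high-dimensional covariance matrices were proposed by Cai, Liu and Xia [3] and bootstrapped by Chang, Zhou, Zhou and Wang [5]. Chakraborty, Karmakar and Koul [4] gave a jackknife version, henceforth the CKK test, which allows unknown means and arbitrary correlations. With sample sizes $m,n$ and $N=m+n$, they proved its validity for $\log^7(pN)=o(N)$. The ratio $m/n$ enters their theory only through constants. We ask whether this ratio affects how many variables the test can handle.

General Gaussian approximation theory does not answer the question. Following Gao and Zhang [10], and in parallel with Lopes and Masini [11], Chernozhukov, Chetverikov, Kato and Koike [7] found the sharp error over rectangles for bounded summands with unrestricted covariance. In the worst case it is $(\log^3p/N)^{1/2}$, even for centrally symmetric summands. The range $\log p=o(N^{1/2})$ is known for independent symmetric coordinates [9]. It is also known when third moments cancel and all correlations are bounded away from one [8]. Such a correlation gap is the kind of assumption that the CKK test was designed to avoid.

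Unknown means cause a second difficulty. Centering changes the statistic by order $\log p/\sqrt N$ in maximum norm. Beyond $\log p=N^{1/3}$, this exceeds the scale $(\log p)^{-1/2}$ on which the maximum can fluctuate.

In this paper we show that the critical exponent of $\log p$ is $1/2$ for equal sample sizes and $1/3$ for any other fixed ratio. For normal data, the starting point is the identity behind the Pitman–Morgan test [12, 13]:
$$XX^T-YY^T=UV^T+VU^T,\qquad U=(X-Y)/\sqrt2,\quad V=(X+Y)/\sqrt2 .$$
Given $V$, the right side is linear in $U$, so specifying which entries are largest is a convex constraint on $U$. We use this to bound the bias caused by selecting those entries. Log-concave Gaussian measures of facets were used for Gaussian approximation in [11], building on [10], and entropies of facet weights appear in [7]. Here we use these tools to obtain fourth-order estimates without a gap.

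Section 2 fixes notation and Section 3 states the Gaussian approximations. Section 4 gives the level of the test, and Section 5 shows where it fails. Section 6 is a discussion and Section 7 contains auxiliary lemmas. The theorems are proved in the Appendix.

## 2. Notation

Let $H$ be a finite-dimensional Euclidean space. Let $G$ be a standard normal vector in $H$, independent of everything else. Let $\mathcal F_d$ be the class of functions
$$f(x)=\max_{a\le d}\{\langle v_a,x\rangle+c_a\},\qquad |v_a|\le1,\quad c_a\in\mathbb R,$$
and let $\mathcal P_d$ be the class of intersections of fewer than $d$ closed half-spaces. Put $L:=\log(dN)$ and
$$\eta(W):=\sup_{f\in\mathcal F_d}|Ef(W)-Ef(G)|,\qquad \rho(W):=\sup_{\Pi\in\mathcal P_d}|P(W\in\Pi)-P(G\in\Pi)|.$$

The symbols $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the entrywise maximum, Frobenius and nuclear norms, and $\|\cdot\|_{\psi_1}$ is the sub-exponential Orlicz norm. We write $\operatorname{Ent}w:=Ew\log w-Ew\log Ew$. Constants in $\lesssim$ depend only on the constants $K$ and $c_0$ below, and $N$ is assumed to exceed such a constant.

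The class $\mathcal F_d$ is closed under $f\mapsto f(\sigma\,\cdot+y)$ for $|\sigma|\le1$, and under $f\mapsto f(\sigma\,\cdot)/\sigma$ for $\sigma>0$. Moreover,
$$|Ef(\sigma G)-Ef(\sigma'G)|\le|\sigma-\sigma'|\sqrt{2L}.\tag{2.1}$$
If $W_{ia}$, $a\le d^2$, are centered, independent over $i$ and of bounded $\psi_1$-norm, Bernstein's inequality gives
$$\Big\|\max_a\Big|\sum_i\lambda_iW_{ia}\Big|\Big\|_{L_2}\lesssim\sqrt L\,|\lambda|+L\max_i|\lambda_i|.\tag{2.2}$$
For the Bernstein and Efron–Stein inequalities and the variational formula for entropy, see [1].

## 3. Gaussian approximation results

The first result concerns weighted Wishart matrices. Take $H$ to be the symmetric $p\times p$ matrices with the Frobenius inner product. If $Z_1,\dots,Z_N$ are i.i.d. $\mathcal N_p(0,I)$, then $\xi_i:=(Z_iZ_i^T-I)/\sqrt2$ has identity covariance in $H$.

Consider weights with $\sum\lambda_i^2=1$. Put $\gamma_i:=\sqrt N\lambda_i$ and $J_\pm:=\{i:1/K\le\pm\gamma_i\le K\}$, and assume
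$$\frac1N\sum_i\gamma_i^{12}\le K,\qquad \gamma_*:=\max_i|\gamma_i|\le\log N,\qquad |J_+|,|J_-|\ge N/K.\tag{3.1}$$

**Theorem 3.1.** *If (3.1) holds and $L\le\sqrt N$, then for every $p$,*
$$\eta\Big(\sum_i\lambda_i\xi_i\Big)\lesssim L\Big|\sum_i\lambda_i^3\Big|+\frac{L^{3/2}+\gamma_*^4\sqrt L}{N}.$$

The second result removes normality at the cost of a power of $\log N$.

**Theorem 3.2.** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. centrally symmetric vectors in any $H$, with identity covariance. Suppose $\|\langle v,\zeta_1\rangle\|_{\psi_1}\le B|v|$ for all $v$, where $2\le B\le\log N$. If $L\le\sqrt N$, then*
$$\eta\Big(N^{-1/2}\sum_i\zeta_i\Big)\lesssim\frac{B^4L^{3/2}\log^3N}{N}.$$

**Remark 1.** By Lemma 7.3, $\rho\lesssim(\eta\sqrt L)^{1/2}$. For the normalized difference of two independent Wishart matrices with equal degrees of freedom, Theorem 3.1 therefore gives $\rho\lesssim L/\sqrt N$. Theorem 3.2 gives $\rho\lesssim B^2L\log^{3/2}N/\sqrt N$. Linear preimages of rectangles are polyhedra, so both bounds apply to rectangles under every covariance matrix, singular or not.

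The symmetric examples of [7, Theorem 4] show that coordinatewise moment conditions cannot replace the condition on all $v$. Relative moment conditions are also used in [8, Theorem 2], but that bound deteriorates to $L^{3/2}/\sqrt N$ as the correlation gap closes.

## 4. Test procedure and level

Let $V^X_m$ and $V^Y_n$ be the sample covariance matrices of $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$. Let $e_1,\dots,e_N$ be i.i.d. $\mathcal N(0,1)$ multipliers, independent of the data. A tilde on an observation or multiplier denotes centering within its own sample. The statistic of [4] and its bootstrap version are
$$T=\frac{\sqrt m}2(V^X_m-V^Y_n),\qquad T^{JK}=\frac{\sqrt m}2\Big\{\sum_{i\le m}\frac{\tilde e_i\tilde X_i\tilde X_i^T}{m-1}-\sum_{j\le n}\frac{\tilde e_{m+j}\tilde Y_j\tilde Y_j^T}{n-1}\Big\}.$$
This agrees with the jackknife formula in [4], because
$$\sum_l\frac{(X_i-X_l)(X_i-X_l)^T}{2(m-1)}-V_m^X=\frac m{2(m-1)}\Big(\tilde X_i\tilde X_i^T-\frac1m\sum_l\tilde X_l\tilde X_l^T\Big).$$
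The test rejects when $\|T\|_\infty$ exceeds the conditional $(1-\alpha)$-quantile of $\|T^{JK}\|_\infty$ given the data.

Fix $0<\alpha<1/2$. We consider the following null model, where $c_0>0$ is a constant.

(a) $c_0\le m/N\le1-c_0$.

(b) $X_i=\mu_1+\Sigma^{1/2}Z_i$ and $Y_j=\mu_2+\Sigma^{1/2}Z_{m+j}$. Here $\Sigma\ne0$ is non-negative definite, and $Z_1,\dots,Z_N$ are i.i.d. and centrally symmetric with identity covariance.

(c) For every symmetric matrix $M$, $\operatorname{Var}(Z_1^TMZ_1)\ge c_0\|M\|_F^2$ and $\|Z_1^TMZ_1-\operatorname{tr}M\|_{\psi_1}\le\|M\|_F/c_0$.

Let $\pi(\Sigma)$ denote the rejection probability. It does not depend on the means.

**Theorem 4.1.** *Under* (a)–(c), *$\sup_\Sigma|\pi(\Sigma)-\alpha|\to0$ as $N\to\infty$ in each of the following cases.*

(i) *$Z_1$ is normal and* $\displaystyle\frac{|m-n|\log^{3/2}p}{N^{3/2}}+\frac{\log^2p}N\to0$.

(ii) *$m=n$ and $\log^2p\,\log^5N=o(N)$.*

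**Remark 2.** By the Hanson–Wright inequality, (c) holds when the coordinates of $Z_1$ are independent and uniformly sub-Gaussian, with kurtosis bounded away from one. Unlike [4], we require the two populations to have the same shape. On the other hand, we need no bounds on the variances in $\Sigma$.

## 5. Sharpness

**Theorem 5.1.** *Assume* (a) *and* (b), *with $Z_1$ normal.*

(i) *If $\log p=o(\sqrt N)$ and $|m-n|\log^{3/2}p/(N^{3/2}\log N)\to\infty$, then $\pi(I_p)\to1$.*

(ii) *Let $m/n\to1$, $\log p/\sqrt N\to c\in(0,\infty)$ and $\Sigma=\operatorname{diag}(1,\frac14,\dots,\frac14)$. Then $\pi(\Sigma)\to P(\mathcal W>q_c)$. Here $\mathcal W$ is standard Gumbel, and $q_c$ is the $(1-\alpha)$-quantile of $\mathcal W+\sqrt6\,c\,\mathcal N$ for an independent standard normal $\mathcal N$. The limit is less than $\alpha$ for all small $c>0$, and it tends to $0$ as $c\to\infty$.*

**Corollary 5.1.** *For normal populations with $|m-n|=O(N^{3/4})$,*
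$$\sup_\Sigma|\pi(\Sigma)-\alpha|\to0\quad\Longleftrightarrow\quad\log p=o(\sqrt N).$$
*If instead $|m-n|\asymp N^b$ with $3/4<b\le1$ and* (a) *holds, then the size tends to $\alpha$ uniformly for $\log p=o(N^{1-2b/3})$. In this case $\sup_\Sigma\pi(\Sigma)\to1$ for $\log p\gg N^{1-2b/3}\log^{2/3}N$.*

**Remark 3.** These exponents match those of [8, Corollary 3C] for partial cancellation of third moments. That result concerns Gaussian approximation of bounded summands with a fixed correlation gap.

## 6. Discussion

Take normal data with $m/n=3/2$, a ratio used in the simulations of [4], and let $\log p=N^{0.4}$. At $\Sigma=I_p$, the test rejects a true null hypothesis with probability tending to one. Discarding a third of the larger sample makes it asymptotically exact for every $\Sigma$.

Logarithmic gaps remain for unequal sample sizes and for non-normal populations. We do not claim that the rates in Remark 1 are optimal. The failure exhibited for equal sample sizes is conservative, and we do not know whether the test can be asymptotically liberal for balanced normal samples in any dimension.

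## 7. Some auxiliary lemmas

Throughout this section $L\le\sqrt N$, $f\in\mathcal F_d$ and $u_s(x):=Ef(x+\sqrt sG)$.

**Lemma 7.1.** *There are at most $d^2$ unit vectors $\nu_F$, not depending on $s$, and smooth log-concave functions $0<w_F^s\le s^{-1/2}$, such that*
$$\nabla^2u_s=\sum_Fw_F^s\,\nu_F\otimes\nu_F .$$
*Moreover, the following hold.*

(i) *$\sum_Fw_F^s=\Delta u_s\le\sqrt{2L/s}$. The quantity $\sqrt s\,\Delta u_s$ is nondecreasing in $s$, and $0\le u_s-f\le s\Delta u_s$.*

(ii) *Fix $x$ and let $\bar w_F:=\max\{w_F^s(x),s^{-1/2}e^{-10L}\}$. There is a vector $q_F$ with $|q_F|^2\le20L/s$ such that*
$$w_F^s(x+y)\le\bar w_Fe^{\langle q_F,y\rangle}\quad\text{for all }y.$$
*Call $F$ regular if $\bar w_F=w^s_F(x)$. For regular $F$, the function $e^{-t\langle q_F,y\rangle}w^s_F(x+ty)$ is nonincreasing in $t\ge0$. The sum of $\bar w_F$ over the other $F$ is at most $s^{-1/2}N^{-10}$.*

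**Proof.** The function $f$ is affine on each of at most $d$ convex cells. Across the common facet $F$ of cells $a$ and $b$, its gradient jumps by $v_a-v_b$, which is normal to $F$. Convolving the distributional Hessian with the $\mathcal N(0,sI)$ density $\varphi_s$ gives the representation, with
$$\nu_F=\frac{v_a-v_b}{|v_a-v_b|},\qquad w_F^s(x)=|v_a-v_b|\int_F\varphi_s(y-x)\,dy,$$
where $dy$ is surface measure. The function $w_F^s$ is log-concave by Prékopa's theorem, and it is at most $2/\sqrt{2\pi s}$.

The function $\sigma\mapsto Ef(x+\sigma G)$ is convex and minimal at $0$. Its derivative at $\sigma=\sqrt s$ is
$$\sqrt s\,\Delta u_s(x)=E\langle\nabla f(x+\sigma G),G\rangle\le E\max_a\langle v_a,G\rangle\le\sqrt{2L}.$$
This proves (i).

The function $h:=-\log(\sqrt s\,w_F^s)$ is nonnegative and convex. Also $\nabla^2h\preceq I/s$, because $|x|^2/(2s)-h$ is a log-Laplace transform. Hence $|\nabla h|^2\le2h/s$. With $\theta=\min\{1,10L/h(x)\}$, we have
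$$h(x+y)\ge\theta h(x+y)\ge\theta h(x)+\theta\langle\nabla h(x),y\rangle.$$
Taking $q_F=-\theta\nabla h(x)$ proves (ii). ∎

**Lemma 7.2.** *Let $U\sim\mathcal N_k(0,I)$ and let $\Lambda:\mathbb R^k\to H$ be linear. Put $w_F:=w_F^s(x+\Lambda U)$ and $\omega_F:=|\Lambda^T\nu_F|^2$. Then*
$$\sum_F\omega_F\big\|E\,w_F(UU^T-I)\big\|_*\le\sum_F\omega_F\,(Ew_F+4\operatorname{Ent}w_F).$$

**Proof.** Let $E_F$ denote expectation under the density $w_F/Ew_F$. Let $z_F$ and $C_F$ be the mean and covariance of $U$ under $E_F$. The Brascamp–Lieb inequality [2] states that a law with a log-concave density relative to $\mathcal N_k(0,I)$ has covariance at most $I$. Thus
$$\|E_FUU^T-I\|_*\le|z_F|^2+\operatorname{tr}(I-C_F)=2|z_F|^2+k-E_F|U|^2 .$$
The variational formula for entropy, applied to $z_F^TU$, gives $|z_F|^2Ew_F\le2\operatorname{Ent}w_F$.

The function $\sigma\mapsto Eu_s(x+\sigma\Lambda U)$ is convex, with derivative $\sigma\sum_F\omega_FEw_F^s(x+\sigma\Lambda U)$. Differentiating again at $\sigma=1$, through the density of $\sigma U$, yields
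$$\sum_F\omega_F\,(Ew_F)\,(1+E_F|U|^2-k)\ge0 .$$
Combining the three inequalities proves the lemma. ∎

Below, $E_e$ and $P_e$ denote expectation and probability given the data.

**Lemma 7.3.** *We have $\rho(W)\lesssim(\eta(W)\sqrt L)^{1/2}$. If $E|E_ef(W)-Ef(G)|\le\eta$ for all $f\in\mathcal F_d$, then*
$$E|P_e(W\in\Pi)-P(G\in\Pi)|\lesssim(\eta\sqrt L)^{1/2}\quad\text{for all }\Pi\in\mathcal P_d.$$

**Proof.** Write $\Pi=\{\phi\le0\}$, where $\phi$ is a maximum of fewer than $d$ affine functions with unit slopes. Then $f_r:=(\phi-r)_+\in\mathcal F_d$, and
$$(f_0-f_\epsilon)/\epsilon\le1_{\Pi^c}\le(f_{-\epsilon}-f_0)/\epsilon.$$
Nazarov's inequality [6, Lemma A.1] gives $P(|\phi(G)|\le\epsilon)\lesssim\epsilon\sqrt L$. Both errors are therefore $\lesssim\eta/\epsilon+\epsilon\sqrt L$. Now optimize over $\epsilon$. ∎

For the remaining lemmas assume (a)–(c). Let $H$ be the symmetric matrices, with the inner product for which $\xi_i=(Z_iZ_i^T-I)/\sqrt2$ has identity covariance. By (c), $\langle v,x\rangle=\operatorname{tr}(M_vx)$ with $\|M_v\|_F\asymp|v|$, and $\|\langle v,\xi_i\rangle\|_{\psi_1}\lesssim|v|$.

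Let $b_i$ be proportional to $1/(m-1)$ for $i\le m$ and to $-1/(n-1)$ for $i>m$, normalized so that $\sum b_i^2=1$. Define
$$S=\sum_ib_i\xi_i,\qquad S^*=\sum_ib_ie_i\xi_i,\qquad \tilde S=\sum_i\frac{b_i\tilde Z_i\tilde Z_i^T}{\sqrt2},\qquad\tilde S^*=\sum_i\frac{b_i\tilde e_i\tilde Z_i\tilde Z_i^T}{\sqrt2}.$$
Then $T$ and $T^{JK}$ are the same positive multiple of $\Sigma^{1/2}\tilde S\Sigma^{1/2}$ and $\Sigma^{1/2}\tilde S^*\Sigma^{1/2}$.

Put $\sigma_e^2=\sum b_i^2e_i^2$. Let $\mathcal E$ be the event that $1/2\le\sigma_e\le2$ and that the weights $b_ie_i/\sigma_e$ satisfy (3.1). For a suitable $K$, Markov's inequality with high moments gives $P(\mathcal E^c)\lesssim N^{-10}$. Given $e$, unit linear functionals of $S^*$ and $\tilde S^*$ have $\psi_1$-norm $\lesssim\sqrt N\max|e_i|$. Hence $\mathcal E^c$ contributes $O(1/N)$ to the expectations in which we discard it.

**Lemma 7.4.** $E|E_ef(S^*)-Ef(G)|\lesssim\eta(S^*)+\sqrt{L/N}$.

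**Proof.** Let $s=N^{-1/4}$, $h=E_ef(S^*)$ and $\bar h=E_eu_s(\sqrt{1-s}\,S^*)$. Both $Eh$ and $E\bar h$ are within $\eta(S^*)$ of $Ef(G)$. Since $|h-\bar h|=2(\bar h-h)_++h-\bar h$, it suffices to prove
$$E(\bar h-h)_+\lesssim\sqrt{L/N},\qquad\operatorname{Var}\bar h\lesssim L/N.\tag{7.1}$$

Put $\hat\sigma_F^2=\sum_ib_i^2\langle\nu_F,\xi_i\rangle^2$. Let $\Omega$ be the event that all these sums, even with any one term omitted, are at least $1-C\sqrt{L/N}$. Sums of independent nonnegative variables have sub-Gaussian lower tails, so $P(\Omega^c)\le e^{-10L}$ for large $C$.

For $t\in[1/2,1)$, Gaussian integration by parts gives
$$t\sum_F\hat\sigma_F^2E_ew_F^{1-t}(\sqrt tS^*)=E_e\langle\sqrt tS^*,\nabla u_{1-t}(\sqrt tS^*)\rangle\le E_e\max_a|\langle v_a,S^*\rangle| .$$
By (2.2), the right side has $L_2$-norm $\lesssim\sqrt L$. Using Lemma 7.1(i) on $\Omega^c$, we obtain
$$\Big\|\sum_FE_ew_F^{1-t}(\sqrt tS^*)\Big\|_{L_2}\lesssim\sqrt L.\tag{7.2}$$
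The same bound holds with one summand of $S^*$ omitted. Next,
$$\bar h-h=\frac12\int_{1-s}^1\sum_F(1-\hat\sigma_F^2)\,E_ew_F^{1-t}(\sqrt tS^*)\,dt .$$
Hence $E(\bar h-h)_+\lesssim s\sqrt{L/N}\sqrt L+\sqrt L\,P(\Omega^c)\lesssim\sqrt{L/N}$.

For the variance, let $\bar h_i$ be $\bar h$ with the $i$th summand omitted. Write $\sqrt{1-s}\,S^*=x+y$, where $y$ is the $i$th summand. Since $e_i$ is centered, $\bar h-\bar h_i=E_er$, where
$$0\le r:=u_s(x+y)-u_s(x)-\langle\nabla u_s(x),y\rangle\le\sum_F\bar w_F\langle\nu_F,y\rangle^2e^{|\langle q_F,y\rangle|}.$$
If $|e_i|\le\log N$, then $|q_F||b_ie_i|=o(1)$. The $L_2$-norm of $r$ with respect to $\xi_i$ is then $\lesssim e_i^2N^{-1}\sum_F\bar w_F$. Larger $|e_i|$ contribute $O(1/N)$, because $r\le2\max_a|\langle v_a,y\rangle|$. Minkowski's inequality and (7.2) give $\|\bar h-\bar h_i\|_{L_2}\lesssim\sqrt L/N$. The Efron–Stein inequality completes (7.1). ∎

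**Lemma 7.5.** *We have $E|f(\tilde S)-f(S)|\lesssim\eta(S)+\sqrt{L/N}$. The same holds with $\tilde S^*,S^*$ in place of $\tilde S,S$.*

**Proof.** Both centered sums have the form $2^{-1/2}\sum_{i,l}A_{il}Z_iZ_l^T$, where $A$ is block diagonal with trace zero. On the first block, respectively,
$$A_{il}=b_i\big(1_{i=l}-1/m\big)\qquad\text{and}\qquad A_{il}=b_i\big(\tilde e_i1_{i=l}-(\tilde e_i+\tilde e_l)/m\big).\tag{7.3}$$
The second block is analogous. Write the sum as $x+R$, with $x=\sum A_{ii}\xi_i$ and $R$ the off-diagonal part. By (2.2), replacing $x$ by $S$, respectively $S^*$, changes $f$ and $u_s$ by $O(\sqrt{L/N})$ in $L_1$.

In the bootstrap case, fix $e\in\mathcal E$. In both cases $r_i^2:=\sum_{l\ne i}A_{il}^2$ satisfies
$$\sum_i r_i^2\lesssim1/N,\qquad \max_i r_i^2\lesssim\log^2N/N^2.$$
Changing the signs of some $Z_i$ preserves $x$ and the joint law of the $Z_i$. Thus $E(R\mid x)=0$, and Jensen's inequality gives
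$$E|f(x+R)-f(x)|\le2E\phi(R),\qquad\phi(y):=(f(x+y)-f(x))_+ .$$

Let $I$ be a uniformly random set of indices and put $y_i=\sum_{l\notin I}A_{il}Z_l$. Then $R$ is the average over $I$ of $\sqrt2\sum_{i\in I}(Z_iy_i^T+y_iZ_i^T)$. Apply Jensen's inequality to this average, and insert independent signs in the sum. Apply Jensen's inequality again to replace the signs by independent $\mathcal N(0,\pi/2)$ variables. This gives $E\phi(R)\le E\phi(R')$, where $R'$ is conditionally centered Gaussian with
$$\operatorname{Var}(\langle v,R'\rangle\mid Z,I)=4\pi\sum_{i\in I}(Z_i^TM_vy_i)^2 .$$

By (c), the $Z_i$ are sub-Gaussian vectors. Diagonalizing $M_v$ shows that $\||M_vy_i|^2\|_{\psi_1}\lesssim r_i^2|v|^2$. Given the $y_i$, apply Bernstein's inequality to the $Z_i$ with $i\in I$. With probability at least $1-e^{-10L}$, the conditional variance is at most
$$CL\Big(\sum_ir_i^2+L\max_ir_i^2\Big)|v|^2\le s|v|^2,\qquad s:=C'L/N,$$
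for all differences $v$ of the slopes $0,v_1,\dots,v_d$ of $\phi$. The exceptional event contributes $O(1/N)$, by the Cauchy–Schwarz inequality.

We now use the Sudakov–Fernique inequality in the form of [15]: of two Gaussian vectors with the same mean, the one whose increments all have larger variance has the larger expected maximum. It gives
$$E\phi(R')\le E\phi(\sqrt sG)+O(1/N)\le E\{u_s(x)-f(x)\}+\sqrt s+O(1/N).$$
In the last step, the negative part of $f(x+\sqrt sG)-f(x)$ is bounded by using a subgradient at $x$. Finally, (2.1) gives $E\{u_s(S)-f(S)\}\le2\eta(S)+s\sqrt L$, and likewise for $S^*$. Since $s\sqrt L\lesssim\sqrt{L/N}$, the lemma follows. ∎

## 8. Appendix

**Proof of Theorem 3.1.** Let $Q=\sum\lambda_i\xi_i$. For $0<t<1$, write $s=1-t$ and $w_F=w_F^s(\sqrt tQ)$. Each $\nu_F$ is a symmetric matrix with $\operatorname{tr}\nu_F^2=1$. Integration by parts in $Z_i$ gives
$$E\langle\xi_i,\nabla u_s(\sqrt tQ)\rangle=\sqrt t\lambda_i\sum_FEw_F|\nu_FZ_i|^2.$$
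Differentiating $Eu_{1-t}(\sqrt tQ)$ in $t$ therefore yields
$$Ef(Q)-Ef(G)=\frac12\sum_i\lambda_i^2\beta_i,\qquad\beta_i:=\int_0^1\sum_FE\,w_F(|\nu_FZ_i|^2-1)\,dt.\tag{8.1}$$
We shall show that $\beta_i$ is nearly proportional to $\lambda_i$. Indices with $\lambda_i=0$ can be ignored.

*Step 1: pairing.* Fix an integer $1\le g\le\lceil\gamma_*\rceil$ and let $k_g=\lfloor Ng^{-12}/(2K)\rfloor$. Take any set of at most $k_g$ indices with $0<\gamma_i\le g$. Add members of $J_+$ to obtain a set $I$ with $|I|\le2k_g$ and $|I\cap J_+|\ge k_g$. Let $i\mapsto j=j(i)$ be an injection of $I$ into $J_-$.

Define $\phi_i\in(0,\pi/2)$ by $\cos^2\phi_i=|\lambda_j|/(\lambda_i+|\lambda_j|)$. For either choice of sign, the vectors
$$U_i=Z_i\cos\phi_i\pm Z_j\sin\phi_i,\qquad V_i=\mp Z_i\sin\phi_i+Z_j\cos\phi_i$$
are independent standard normal, and
$$\lambda_iZ_iZ_i^T+\lambda_jZ_jZ_j^T=\mp|\lambda_i\lambda_j|^{1/2}(U_iV_i^T+V_iU_i^T)+(\lambda_i+\lambda_j)V_iV_i^T .$$
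Condition on the $V_i$ and the unpaired observations. Then $Q$ is affine in $U=(U_i)_{i\in I}$, and Lemma 7.2 applies with
$$\omega_F=2t\sum_{i\in I}|\lambda_i\lambda_j|\,|\nu_FV_i|^2.$$

All the $\omega_F$ have the same mean. The coefficients $|\lambda_i\lambda_j|$ have sum $\gtrsim k_g/N$ and maximum $\lesssim g/N$. By Bernstein's inequality, all $\omega_F$ are within a factor of two of their mean, except with probability $2d^2e^{-ck_g/g}\le N^{-10}$.

A block diagonal matrix with blocks $\pm\nu_F^2$ has operator norm at most one. Apply Lemma 7.2 on the good event and Lemma 7.1(i) on its complement. We obtain
$$\sum_{i\in I}\Big|\sum_FE\,w_F(|\nu_FU_i|^2-1)\Big|\lesssim\sqrt{L/s}+\sum_FE\operatorname{Ent}'w_F.\tag{8.2}$$
Here $\operatorname{Ent}'$ is entropy over all the paired observations, given the others. By Jensen's inequality, it dominates the entropy over $U$ in expectation.

*Step 2: entropy.* Let $E'$ be the corresponding conditional expectation, and put $a_F=E'w_F$. Since $w_F\le s^{-1/2}$, we have $\operatorname{Ent}'w_F\le a_F\log(s^{-1/2}/a_F)$. Using $y\log(1/y)\le3Ly+e^{-3L}$ and Lemma 7.1(i), we get
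$$\sum_F\operatorname{Ent}'w_F\lesssim L\sqrt{L/s}.$$

For $s\ge g^{-10}$ there is a better bound. Write $\sqrt tQ=x+Y$, where $Y$ is the contribution of the paired observations. Their squared weights sum to $O(g^{-10})$, and each of their weights is $o(1/|q_F|)$. Hence $\log E'e^{2\langle q_F,Y\rangle}\lesssim g^{-10}L/s$. Lemma 7.1(ii) and the variational formula give, respectively,
$$\operatorname{Ent}'w_F\le a_F\log(\bar w_F/a_F)+E'w_F\langle q_F,Y\rangle,$$
$$2E'w_F\langle q_F,Y\rangle\le\operatorname{Ent}'w_F+a_F\log E'e^{2\langle q_F,Y\rangle}.$$
As $2a\log(\bar w/a)\le\bar w$, it follows that $\operatorname{Ent}'w_F\le\bar w_F+Ca_Fg^{-10}L/s$.

Thus the right side of (8.2) is $\lesssim\sqrt{L/s}\,\{1+L\min(1,g^{-10}/s)\}$. Its integral over $0<s<1$ is $\lesssim\sqrt L+g^{-5}L^{3/2}$.

*Step 3: summation.* Averaging over the two signs replaces $|\nu_FU_i|^2$ by $|\nu_FZ_i|^2\cos^2\phi_i+|\nu_FZ_j|^2\sin^2\phi_i$. Also,
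$$\beta_i\cos^2\phi_i+\beta_j\sin^2\phi_i=(\beta_i-\lambda_i\beta_j/\lambda_j)\cos^2\phi_i,\qquad\cos^2\phi_i\gtrsim1/g .$$
Let $\theta_\pm$ be the average of $\beta_j/\lambda_j$ over $J_\pm$. Averaging over all injections gives
$$\sum_{i\in I}|\beta_i-\lambda_i\theta_-|\lesssim g\sqrt L+g^{-4}L^{3/2}.$$

By (3.1), the indices with $g-1<\gamma_i\le g$ are covered by a bounded number of such sets $I$. Summing over $g$, we find
$$\sum_{\gamma_i>0}(1+\gamma_i^2)|\beta_i-\lambda_i\theta_-|\lesssim D:=L^{3/2}+\gamma_*^4\sqrt L .$$
The same argument applies to the negative weights, with $\theta_+$ in place of $\theta_-$. Restricting the last sum to $J_+$ shows that $|\theta_+-\theta_-|\lesssim D/\sqrt N$. Since $\sum(1+\gamma_i^2)|\lambda_i|\lesssim\sqrt N$, the last display remains true when the sum runs over all nonzero weights. Consequently
$$\Big|\sum_i\lambda_i^2\beta_i-\theta_-\sum_i\lambda_i^3\Big|\lesssim\frac DN,\qquad\Big|\sum_i\lambda_i\beta_i-\theta_-\Big|\lesssim\frac D{\sqrt N}.$$

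Finally, Lemma 7.1(i) and (2.2) give
$$\Big|\sum_i\lambda_i\beta_i\Big|\lesssim\sqrt L\,E\max_F\Big|\sum_i\lambda_i(|\nu_FZ_i|^2-1)\Big|\lesssim L .$$
Since $|\sum\lambda_i^3|\lesssim N^{-1/2}$, the theorem follows from (8.1). ∎

**Proof of Theorem 3.2.** Put $\ell=\log N$, $S_k=N^{-1/2}\sum_{i\le k}\zeta_i$ and $\delta(s)=B^2L/(Ns)$. Let $\underline s=C_0B^4\ell^2L/N$, where $C_0$ is large. The constants $C,C_1,C_2$ in Step 1 do not depend on $C_0$.

*Step 1: one summand.* Let $y=\zeta_1/\sqrt N$ and $s\ge\underline s$. We claim that, with $\Gamma=C_1B^2\ell^2$ and $\delta=\delta(s)$,
$$\big|2N\{Eu_s(x+y)-u_s(x)\}-\Delta u_s(x)\big|\le\Gamma\{(1+C_2\delta)\Delta u_s(x)-E\Delta u_s(x+y)\}+N^{-3}.\tag{8.3}$$

Define $D_F(t)=\bar w_Fe^{t\langle q_F,y\rangle}-w_F^s(x+ty)\ge0$. By Taylor's formula,
$$2N\{Eu_s(x+y)-u_s(x)\}=\sum_F\int_0^12(1-t)\,E\,\langle\nu_F,\zeta_1\rangle^2\{\bar w_Fe^{t\langle q_F,y\rangle}-D_F(t)\}\,dt .$$
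We have $\|\langle q_F,y\rangle\|_{\psi_1}\le\sqrt{20\delta}$. By symmetry,
$$E\langle\nu_F,\zeta_1\rangle^2e^{t\langle q_F,y\rangle}=1+O(B^2\delta),\qquad Ee^{\langle q_F,y\rangle}=1+O(\delta).$$

Outside an event of probability $O(N^{-20})$, both $|\langle q_F,y\rangle|\le1$ and $|\langle\nu_F,\zeta_1\rangle|\le20B\ell$. There, Lemma 7.1(ii) gives $D_F(t)\le3D_F(1)$ for regular $F$ and $t\le1$. The exceptional events and the irregular facets contribute $O(N^{-4})$ in total. The left side of (8.3) is therefore at most
$$CB^2\delta\,\Delta u_s(x)+CB^2\ell^2\sum_FED_F(1)+O(N^{-4}).$$
Now (8.3) follows from
$$0\le\sum_FED_F(1)\le(1+C\delta)\Delta u_s(x)-E\Delta u_s(x+y)+O(N^{-9}).$$
Fix $C_0$ so large that $C_2\Gamma\delta\le1/2$.

*Step 2: the Laplacian.* By convexity and exchangeability,
$$Eu_s(S_{k+1})-Eu_s(S_k)\le\frac{E\langle\nabla u_s(S_{k+1}),S_{k+1}\rangle}{k+1}\le\frac{E\max_a\langle v_a,S_{k+1}\rangle}{k+1}\lesssim\frac{\sqrt L}{k+1}.$$
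The last bound uses $\log Ee^{\sqrt L\langle v_a,S_{k+1}\rangle}\le L/2+CB^4L^2/N\lesssim L$.

Hence, for $k\ge N/4$, (8.3) implies
$$E\Delta u_s(S_{k+1})\le\Big(1-\frac1{2\Gamma}\Big)E\Delta u_s(S_k)+\frac{C\sqrt L}\Gamma .$$
Iterating from the bound $\Delta u_s\le\sqrt N$ gives $E\Delta u_s(S_k)\lesssim\sqrt L$ for all $k\ge N/2$ and $s\ge\underline s$.

*Step 3: replacement.* Let $s_k=\underline s+1-k/N$ and $r_k=E\Delta u_{s_k}(S_k)$. Then $r_k\lesssim\sqrt L$ for all $k$, by Step 2 for $k\ge N/2$ and by Lemma 7.1(i) otherwise.

Apply (8.3) at $x=S_k$ and $s=s_{k+1}$, once to $\zeta_{k+1}$ and once to $G$, which satisfies the same hypotheses. Lemma 7.1(i) gives $E\Delta u_{s_{k+1}}(S_k)\le\{1+\delta(s_{k+1})\}r_k$. Therefore
$$2N|Eu_{s_{k+1}}(S_{k+1})-Eu_{s_k}(S_k)|\le\Gamma\{r_k-r_{k+1}+C\delta(s_{k+1})r_k\}+2N^{-3}.$$
The differences $r_k-r_{k+1}$ telescope, and $\sum_k\delta(s_k)\lesssim B^2L\ell$. Thus
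$$|Eu_{\underline s}(S_N)-u_{1+\underline s}(0)|\lesssim B^4L^{3/2}\ell^3/N.$$
By Lemma 7.1(i) and (2.1), removing $\underline s$ from the two terms costs at most $\underline s\,r_N+\underline s\sqrt L\lesssim B^4L^{3/2}\ell^2/N$. ∎

**Proof of Theorem 4.1.** Take $d=p(p+1)+1$. In case (i), Theorem 3.1 gives
$$\eta(S)\lesssim|m-n|L/N^{3/2}+L^{3/2}/N.$$
Apply the same theorem to $S^*/\sigma_e$, given $e\in\mathcal E$. We have $E|\sum b_i^3e_i^3|\lesssim1/N$ and $E|\sigma_e-1|\lesssim N^{-1/2}$. Together with (2.1), this gives, for all sample sizes satisfying (a),
$$\eta(S^*)\lesssim\sqrt{L/N}.\tag{8.4}$$

In case (ii), apply Theorem 3.2 to the $n$ symmetric vectors $(\xi_i-\xi_{n+i})/\sqrt2$, whose normalized sum is $S$. For $S^*$, truncate the $e_i$ symmetrically at $10\sqrt{\log N}$ and rescale them to unit variance. This changes $Ef(S^*)$ by $O(1/N)$. Theorem 3.2 then applies with $B\lesssim\sqrt{\log N}$. Hence $\eta(S)+\eta(S^*)\lesssim L^{3/2}\log^5N/N$.

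In both cases $\sqrt L\{\eta(S)+\eta(S^*)+\sqrt{L/N}\}\to0$. Write $\|x\|_\Sigma=\|\Sigma^{1/2}x\Sigma^{1/2}\|_\infty$. The balls of this seminorm belong to $\mathcal P_d$. By Lemmas 7.3–7.5, uniformly in $\Sigma$ and $q$,
$$P(\|\tilde S\|_\Sigma\le q)-P(\|G\|_\Sigma\le q)\to0,\qquad E\big|P_e(\|\tilde S^*\|_\Sigma\le q)-P(\|G\|_\Sigma\le q)\big|\to0.\tag{8.5}$$

The law of $\|G\|_\Sigma$ is continuous. By the second relation, the bootstrap critical value lies between its $(1-\alpha\pm\epsilon)$-quantiles with probability tending to one. By the first, $\limsup\sup_\Sigma|\pi(\Sigma)-\alpha|\le\epsilon$ for every small $\epsilon>0$. ∎

**Proof of Theorem 5.1.** (i) Let $x=\sqrt{2\log p}$. The entries of $G$ have variance $1$ on the diagonal and $1/2$ off it, so a union bound gives $P(\|G\|_\infty>x)\to0$. The second relation in (8.5) used only (8.4) and $L=o(\sqrt N)$. Hence the critical value for $\|\tilde S\|_\infty$ is at most $x$ with probability tending to one.

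The diagonal entries of $\tilde S$ are independent copies of $W=\sum\lambda_i(z_i^2-1)/\sqrt2$. Here the $z_i$ are independent standard normal, and the $\lambda_i$ are the eigenvalues of the first matrix in (7.3). They satisfy
$$\sum\lambda_i^2=1+O(1/N),\qquad \kappa:=\Big|\sum\lambda_i^3\Big|\asymp|m-n|/N^{3/2}.$$
Changing the sign of $W$ if necessary, assume $\sum\lambda_i^3>0$. Since $x^4=o(N)$,
$$\log Ee^{xW}=x^2/2+\sqrt2\,\kappa x^3/3+o(1).$$

Under the law tilted by $e^{xW}$, the sum $W$ has mean $x+o(1)$ and variance $1+o(1)$. Its Berry–Esseen error is $O(N^{-1/2})=o(1/x)$. The tilted probability of $(x,x+1/x]$ is therefore $\gtrsim1/x$. Undoing the tilt gives
$$pP(W>x)\gtrsim x^{-1}\exp(\sqrt2\,\kappa x^3/3)\to\infty.$$
So some diagonal entry exceeds $x$ in absolute value with probability tending to one.

(ii) Let $A$ be either matrix in (7.3). Let $\mathbf Z$ be the $N\times p$ matrix with rows $Z_i^T$, let $z$ be its first column, and put $W=\mathbf Z^TA\mathbf Z$. In probability, $\|A\|_F\to1$ and $\sqrt{\log p}\,\|A\|_{\rm op}\to0$. Chernoff bounds give
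$$W_{11}=O_P(1),\qquad\max_{j,k\ge2}|W_{jk}|\le(2+o_P(1))\sqrt{\log p}.$$

Also $\max_{j\ge2}|W_{1j}|=|Az|R_p$, where $R_p$ is the largest of $p-1$ independent absolute standard normals and is independent of $(A,z)$. The chosen $\Sigma$ multiplies these entries by $1/2$ and the entries with $j,k\ge2$ by $1/4$. Since $\sqrt2/2>2/4$, we have $2\|W\|_\Sigma=|Az|R_p$ with probability tending to one.

Put $a_p=2\log p-\log(\pi\log p)$, so that $(R_p^2-a_p)/2\Rightarrow\mathcal W$. Let $\lambda_i=b_i$ for the statistic and $\lambda_i=b_ie_i$ for the bootstrap. By (7.3), the matrix $A^2-\operatorname{diag}(\lambda_i^2)$ has trace and Frobenius norm $o_P(N^{-1/2})$. Therefore $|Az|^2=\sum\lambda_i^2z_i^2+o_P(N^{-1/2})$, and
$$\frac{4\|W\|_\Sigma^2-a_p}2-\Big(\sum_ib_i^2z_i^2-1\Big)\log p=\frac{R_p^2-a_p}2+\sum_i(\lambda_i^2-b_i^2)z_i^2\,\log p+o_P(1).$$
Given the data, the left side is the same increasing function of $\|W\|_\Sigma$ in both cases.

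For the statistic, the right side converges in law to $\mathcal W$. For the bootstrap it converges to $\mathcal W+\sqrt6\,c\,\mathcal N$, because $Nb_i^2\to1$ and $\operatorname{Var}\{(e_i^2-1)z_i^2\}=6$.

To obtain conditional convergence, take two independent sets of multipliers, with matrices $A$ and $A'$. The two sums on the right are uncorrelated and jointly asymptotically normal. Given $z$ and the multipliers, the two first rows form i.i.d. normal pairs with correlation $z^TAA'z/(|Az||A'z|)=o_P(1)$. Coordinatewise maxima of i.i.d. normal pairs with correlation bounded away from $\pm1$ are asymptotically independent [14]. The two bootstrap copies are thus asymptotically independent.

It follows that the conditional bootstrap distribution function has vanishing variance at each point, so its $(1-\alpha)$-quantile tends to $q_c$ in probability. This proves the stated limit.

Let $F_0(x)=\exp(-e^{-x})$. Since $\alpha<1/2$, we have $q_0>0$ and $F_0''(q_0)<0$. Hence, for small $c$,
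$$EF_0(q_0-\sqrt6\,c\,\mathcal N)=1-\alpha+3c^2F_0''(q_0)+O(c^4)<1-\alpha.$$
This gives $q_c>q_0$, so the limit is less than $\alpha$. Finally, $q_c\to\infty$ as $c\to\infty$, again because $\alpha<1/2$. ∎

**Proof of Corollary 5.1.** The positive statements follow from Theorem 4.1(i). Repeating a coordinate changes neither $\|T\|_\infty$ nor $\|T^{JK}\|_\infty$. An example in dimension $p'\le p$ is therefore also an example in dimension $p$.

If $\log p\ne o(\sqrt N)$, apply Theorem 5.1(ii) along a subsequence, with $\log p'\sim c\sqrt N$ and $c$ small. For the last statement, choose $p'\le p$ with $N^{1-2b/3}\log^{2/3}N\ll\log p'\ll\sqrt N$ and apply Theorem 5.1(i). ∎
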